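# Symplectic Runge–Kutta schemes for parabolic boundary control: full order on graded grids and an order barrier for other schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Runge–Kutta methods lose order for parabolic equations with time dependent boundary data, and the same loss is commonly expected in boundary control. We consider unconstrained linear-quadratic tracking problems for autonomous, stabilizable and detectable parabolic systems. The control operator may be unbounded of any degree $\gamma<1$, which includes Dirichlet, Neumann and point control. For the $s$-stage Gauss method we prove that control and adjoint state converge with the classical order $2s$ at all nodes of a grid which is graded towards both ends. The initial value need only be square integrable. The desired state has to be smooth in time and is sampled by a suitable rule, but it needs no spatial regularity and no compatibility condition. The state converges with the same order if the initial value has a small amount of smoothness, matched to the grading. Conversely, an $s$-stage method with positive weights which is not symplectic for linear problems has order at most $s+1-\gamma$ for a model problem of the same class, however the grids are chosen.

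## 1 Introduction

This paper shows that symplectic Runge–Kutta schemes on graded grids keep their full order in linear-quadratic parabolic control problems, even with Dirichlet boundary control. It also shows that the other Runge–Kutta schemes with positive weights are subject to an order barrier.

The reason lies in the way discretization and optimization commute. Optimizing a Runge–Kutta discretization always gives a Runge–Kutta scheme for the adjoint state, but in general with a different tableau. If the two tableaux agree, the discretization also commutes with linear transformations which mix state and adjoint state. One such transformation absorbs the boundary control into the generator. If the tableaux differ, the stiff components detect the difference.

We discuss the problem

$$\min \int_0^T \frac12\|Cy-y_d\|_Z^2+\frac\nu2\|u\|_U^2\,\mathrm dt,\qquad y'+Ay=Bu,\qquad y(0)=y_0\in H,\tag{1}$$

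in real Hilbert spaces $H,U,Z$. The state equation is understood in the dual space $D(A^*)'$. We make the following assumptions.

- **(A1)** The operator $-A$ generates an analytic semigroup on $H$, and $C:H\to Z$ is bounded. We fix $\omega$ such that $e^{-t(A+\omega)}$ is exponentially stable.
- **(A2)** For some $0\le\gamma<1$, the adjoint of $B:U\to D(A^*)'$ satisfies $\|B^*\varphi\|\le c\,\|\varphi\|^{1-\gamma}\|\varphi\|_{D(A^*)}^{\gamma}$.
- **(A3)** There are bounded operators $K_0$ and $G$ such that $-(A+BK_0)$ and $-(A+GC)$ generate exponentially stable semigroups.

Assumption (A3) holds if $e^{-tA}$ is exponentially stable, and also if $B=C=I$. Assumptions (A1) and (A2) hold for the heat equation in a bounded smooth or convex domain $\Omega\subset\mathbb R^d$, with $H=L^2(\Omega)$, in these cases:

1. Distributed control, with $\gamma=0$.
2. Neumann control, with $\gamma=1/4$, and Dirichlet control, with $\gamma=3/4$. In both cases $U=L^2(\partial\Omega)$.
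3. Point control for $d\le3$, with $\gamma=d/4$.

Our starting point is the paper of Apel and Flaig [1]. They construct three Crank–Nicolson schemes for distributed control for which discretization and optimization commute, and they relate one of them to symplectic integration. Their second order estimate requires state and adjoint state in $H^3(0,T;L^2)\cap H^2(0,T;H^2)$. They set higher order schemes aside because these appear to require still more regularity, and hence compatibility conditions [1, Remark 2.3].

For ordinary differential equations, order conditions were derived by Hager [11] and by Bonnans and Laurent-Varin [3]. See also Sanz-Serna [21] and, for the classical implicit families, Flaig [9]. This theory gives no bounds that are uniform in the stiffness. Chyba, Hairer and Vilmart [6] ask when symplectic methods are superior in optimal control, and find an advantage only for particular problems.

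For parabolic problems with bounded control operators, second order estimates are due to Meidner and Vexler [18] and to von Daniels, Hinze and Vierling [7]. Springer and Vexler [22] obtain third order. These papers admit control constraints, which we do not. The analyses of Dirichlet control by Gong, Hinze and Zhou [10] and by Liang, Gong and Xie [17] concern lowest order schemes and give fractional orders in time. Operator norm estimates for splitting schemes for the Riccati equation with distributed control are proved by Hansen, Stillfjord and Åberg [12].

Order reduction for prescribed boundary data is classical [19]. Lang and Schmitt [13] observe first order controls for the two-stage Gauss method in a Dirichlet control problem. They attribute this to the low stage order of one-step methods and use two-step methods instead, see also [14, Remark 8.1] and [15]. Their experiment has a terminal cost and a uniform grid and measures stage values, so it does not conflict with our results. Theorem 3.1 below shows, however, that low stage order is no obstruction for problem (1).

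Several of our tools are known. The decoupling transformation goes back to Wilde and Kokotović [24] and was used in Hilbert spaces by Trélat, Zhang and Zuazua [23]. Gauss methods were applied to the Hamiltonian form of matrix Riccati equations by Dieci and Eirola [8]. Our sampling of $y_d$ follows Brenner, Crouzeix and Thomée [4] and Carpenter et al. [5]. The barrier uses a two-scale test problem in the spirit of Prothero and Robinson [20], and an orthogonality of Krylov spaces similar to that in the theory of weak stage order [2].

Section 2 introduces the schemes and the grids. Section 3 proves convergence with full order, and Section 4 proves the barriers. After rescaling $u$ and $B$ we assume $\nu=1$. The optimality system of (1) is then

$$y'+Ay=Bu,\quad y(0)=y_0,\qquad p'=A^*p-C^*(Cy-y_d),\quad p(T)=0,\qquad u=-B^*p.\tag{2}$$

## 2 Time discretizations

### 2.1 Runge–Kutta schemes

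Let $(\mathcal A,b)$ be an $s$-stage method. We assume throughout that $b_i>0$, that $\sum_i b_i=1$, and that the eigenvalues of $\mathcal A$ have positive real parts. This covers the Gauss, Radau IA, Radau IIA and Lobatto IIIC methods. With $\mathbb 1=(1,\dots,1)^T$ put

$$D=\operatorname{diag}(b),\qquad \mathcal A^\sharp=D^{-1}\mathcal A^TD,\qquad \alpha(w)=(I+w\mathcal A)^{-1}\mathbb 1,\qquad R(w)=1-wb^T\alpha(w).$$

The matrix $\mathcal A^\sharp$ is the adjoint of $\mathcal A$ in the scalar product given by $D$. The method $(\mathcal A^\sharp,b)$ has the same stability function $R$. Let $r$ be the largest integer with $R(w)=e^{-w}+O(w^{r+1})$, so that

$$b^T\mathcal A^{j-1}\mathbb 1=1/j!\qquad(1\le j\le r).\tag{3}$$

Let $0=t_0<\dots<t_N=T$ and $\tau_n=t_n-t_{n-1}$. For a function $v$, let $\pi_n$ be its interpolation polynomial of degree $r$ at $r+1$ equidistant points of $[t_{n-1},t_n]$. We define stage data by

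$$\ell_n(v)=\sum_{j=0}^r\tau_n^j\,\mathcal A^j\mathbb 1\;\pi_n^{(j)}(t_{n-1}).\tag{4}$$

For a constant function this gives $\ell_n(v)=\mathbb 1v$. Matrices act on the stage index and operators act on each stage. The discrete problem is

$$\left.\begin{aligned}&\min\ \frac12\sum_{n=1}^N\tau_n\sum_{i=1}^sb_i\left(\|CY_{ni}-\ell_n(y_d)_i\|^2+\|U_{ni}\|^2\right),\\ &Y_n=\mathbb 1y_{n-1}+\tau_n\mathcal A\dot Y_n,\qquad y_n=y_{n-1}+\tau_nb^T\dot Y_n,\qquad \dot Y_n=BU_n-AY_n.\end{aligned}\right\}\tag{RK}$$

For small steps the stage equations have a unique solution $Y_n\in H^s$. Since $\mathcal A$ is invertible, $\dot Y_n\in H^s$ and $y_n\in H$. The problem is strictly convex, and its optimality conditions are

$$\left.\begin{aligned}&P_n=\mathbb 1p_n-\tau_n\mathcal A^\sharp\dot P_n,\qquad p_{n-1}=p_n-\tau_nb^T\dot P_n,\qquad p_N=0,\\ &\dot P_n=A^*P_n-C^*(CY_n-\ell_n(y_d)),\qquad U_n=-B^*P_n.\end{aligned}\right\}\tag{OC RK}$$

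Indeed, every variation $(\tilde y,\tilde Y)$ of the discrete state satisfies

$$\langle p_n,\tilde y_n\rangle-\langle p_{n-1},\tilde y_{n-1}\rangle=\tau_n\sum_ib_i\left(\langle\dot P_{ni},\tilde Y_{ni}\rangle+\langle P_{ni},\dot{\tilde Y}_{ni}\rangle\right).$$

Summation shows that the gradient of the cost is $U_n+B^*P_n$. The vectors $P_{ni}$, and hence also $p_n$, lie in $D(A^*)$. As in [11], we define the control at the nodes by

$$u_n=-B^*p_n.$$

If $y_d=0$ and the problem is started at $t_m$ in the state $y$, we write $p(t_m)=\mathcal P(t_m)y$ and $p_m=\mathcal P_my$. The minimal costs are $\frac12\langle\mathcal P(t_m)y,y\rangle$ and $\frac12\langle\mathcal P_my,y\rangle$. The optimal feedback operators are $-B^*\mathcal P(t_m)$ and $-B^*\mathcal P_m$.

### 2.2 Symplectic schemes

Let

$$M=D\mathcal A+\mathcal A^TD-bb^T=D(\mathcal A+\mathcal A^\sharp-\mathbb 1b^T).$$

The usual symplecticity condition is $M=0$. We call the method *symplectic for linear problems* if

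$$M\mathcal A^j\mathbb 1=0\qquad\text{for all }j\ge0.\tag{S}$$

This is equivalent to $M=0$ whenever $\mathcal K=\operatorname{span}\{\mathcal A^j\mathbb 1:j\ge0\}$ is all of $\mathbb R^s$, as it is for collocation methods. The Gauss methods satisfy (S) with $r=2s$.

We need two consequences of (S). First, $\mathcal A^\sharp=\mathbb 1b^T-\mathcal A$ on $\mathcal K$. Thus $\mathcal K$ is invariant under both matrices. If $z_n=z_{n-1}+\tau_nb^T\dot Z$ and the stage vector $\dot Z$ lies in $\mathcal K$, then

$$\mathbb 1z_{n-1}+\tau_n\mathcal A\dot Z=\mathbb 1z_n-\tau_n\mathcal A^\sharp\dot Z.\tag{5}$$

Second, the last term vanishes in the standard identity

$$|R(w)|^2=1-2\operatorname{Re}w\;\alpha(w)^*D\alpha(w)-|w|^2\alpha(w)^*M\alpha(w).$$

In every sector $|\arg w|\le\phi<\pi/2$ we therefore have

$$|R(w)|\le1,\qquad\text{and}\qquad|R(w)|\le e^{-c|w|}\quad\text{if }|w|\le1.\tag{6}$$

**Remark 2.1.** For the one-stage Gauss method, (4) gives $\ell_n(y_d)=\frac12(y_d(t_{n-1})+y_d(t_n))$. Then (RK) is exactly the scheme (CN2) of [1].

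### 2.3 Time grids

With a parameter $\tau>0$ and a grading exponent $\kappa>1$ we require

$$\tau_n\le\tau\,\min\{t_n,\,T-t_{n-1}\}^{1-1/\kappa}\qquad(1\le n\le N).\tag{G}$$

No relation between neighbouring steps is assumed. For example, the mesh generating function

$$g(\xi)=\frac{T\xi^\kappa}{\xi^\kappa+(1-\xi)^\kappa}$$

satisfies $g'\le c\min\{g,T-g\}^{1-1/\kappa}$. Hence $t_n=g(n/N)$ fulfills (G) with $\tau=c/N$.

## 3 Error analysis for symplectic schemes

The constants hidden in $\lesssim$ are independent of the grid and of the data $y_0$ and $y_d$.

**Theorem 3.1.** *Suppose that*

- *the problem satisfies (A1)–(A3) and the method satisfies (S),*
- *the grid satisfies (G) with $\kappa>r/(1-\gamma)$ and sufficiently small $\tau$,*
- *$y_0\in H$ and $y_d\in C^{r+1}([0,T];Z)$.*

*Then*

$$\max_{0\le n\le N}\big(\|u_n-u(t_n)\|+\|p_n-p(t_n)\|\big)\lesssim\tau^r\big(\|y_0\|+\|y_d\|_{C^{r+1}}\big).\tag{7}$$

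*If in addition $y_0\in D((A+\omega)^\sigma)$ with $r/\kappa<\sigma\le1$, for example $y_0=0$, then*

$$\max_{0\le n\le N}\|y_n-y(t_n)\|\lesssim\tau^r\big(\|(A+\omega)^\sigma y_0\|+\|y_d\|_{C^{r+1}}\big).\tag{8}$$

*Moreover, in the operator norms,*

$$\max_{0\le m\le N}\big(\|\mathcal P_m-\mathcal P(t_m)\|+\|B^*(\mathcal P_m-\mathcal P(t_m))\|\big)\lesssim\tau^r.\tag{9}$$

For Dirichlet control with the $s$-stage Gauss method, any $\kappa>8s$ thus gives the rate $N^{-2s}$.

**Remark 3.2.** The constants are uniform over every sequence of problems which satisfies (A1)–(A3) with common bounds, because the theorem applies to their orthogonal direct sum. For spatial discretizations with such bounds, no coupling of time step and mesh size is needed.

We prepare the proof with four lemmas. They rest on the following result for the infinite horizon problem [16, Theorems 2.2.1 and 2.2.2]. Under (A1)–(A3) there is a bounded self-adjoint operator $\Pi\ge0$ with three properties. The operator $K=B^*\Pi$ is bounded. The semigroup $e^{-tF}$ with $F=A+BK$ is analytic and exponentially stable. With $L=F^*$,

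$$\Pi=\int_0^\infty e^{-tL}(C^*C+K^*K)e^{-tF}\,\mathrm dt.\tag{10}$$

By (A2), the operator $K^*B^*$ has relative bound zero with respect to $A^*$. Hence $L=A^*+K^*B^*$ has the domain $D(A^*)$.

Let $H_\theta$ and $V_\theta$ be the fractional power scales of $F$ and $L$, with norms $\|F^\theta\cdot\|$ and $\|L^\theta\cdot\|$. Then $H_{-\theta}$ is the dual of $V_\theta$. By (A2), $B^*$ is bounded on $V_\theta$ for every $\theta>\gamma$. The condition on $\kappa$ is strict, so we may increase $\gamma$ slightly and assume that $B^*:V_\gamma\to U$ and $B:U\to H_{-\gamma}$ are bounded. We put $\mu=r/\kappa$ and fix $\delta>0$ with

$$\gamma+\mu+2\delta<1.$$

For (8) we also require $\mu+\delta<\sigma$.

Define

$$W_t=\int_0^te^{-\xi F}BB^*e^{-\xi L}\,\mathrm d\xi,\qquad W=W_\infty,$$

so that $W_t=W-e^{-tF}We^{-tL}$. We apply the bound $\|F^\theta e^{-tF}\|\lesssim t^{-\theta}e^{-ct}$, $\theta\ge0$, under the integrals. This shows that the following maps are bounded, uniformly in $0<t\le\infty$:

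$$\Pi:H_{-\theta}\to V_\beta\qquad\text{if }\theta,\beta\ge0\text{ and }\theta+\beta<1,\tag{11}$$

$$W_t:V_\beta\to H_\theta\qquad\text{if }(\gamma+\theta)_++(\gamma-\beta)_+<1.\tag{12}$$

With $z=(y,p)$ and $f=C^*y_d$, the differential equations in (2) read

$$z'+\mathcal Hz=(0,f),\qquad\mathcal H(y,p)=(Ay+BB^*p,\ C^*Cy-A^*p).$$

**Lemma 3.3.** *The map*

$$\mathcal T(x,q)=\big(x-Wq,\ q+\Pi(x-Wq)\big)$$

*is an automorphism of $\mathcal X_1=H_\delta\times V_1$ and of $\mathcal X_0=H_{\delta-1}\times H$. For $(x,q)\in\mathcal X_1$ and $f\in H$,*

$$\mathcal H\mathcal T(x,q)=\mathcal T(Fx,-Lq),\qquad\mathcal T(Wf,f)=(0,f).$$

*Proof.* Differentiation of the integrands which define $\Pi$ and $W$ gives

$$L\Pi+\Pi F=C^*C+K^*K\ \text{ on }H_1,\qquad FW+WL=BB^*\ \text{ on }V_1.\tag{13}$$

By (11), $\Pi$ maps $H_{\delta-1}$ to $H$. The first identity therefore extends to $H_\delta$ and shows that $\Pi:H_\delta\to V_1$ is bounded. By (12), $W$ maps $V_1$ to $H_\delta$, and it maps $H$ to $H_{-\gamma}\subset H_{\delta-1}$. Hence the triangular maps

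$$\mathcal T_1(y,q)=(y,q+\Pi y),\qquad\mathcal T_2(x,q)=(x-Wq,q)$$

are automorphisms of both spaces, and $\mathcal T=\mathcal T_1\mathcal T_2$.

The first identity in (13) can be written as $\Pi F=C^*C-A^*\Pi$. Together with $\Pi B=K^*$ it gives

$$\mathcal H\mathcal T_1(y,q)=\mathcal T_1(Fy+BB^*q,\,-Lq).$$

For $y=x-Wq$ the second identity gives $(Fy+BB^*q,-Lq)=\mathcal T_2(Fx,-Lq)$. The formula for $\mathcal T(Wf,f)$ is immediate. □

After this transformation the two equations are coupled only through the conditions at $0$ and $T$. The next lemma treats this coupling.

**Lemma 3.4.** *For $\gamma\le\beta<1$ the operator $I-\Pi W_t$ is invertible on $V_\beta$. The inverse is bounded uniformly in $0<t\le T$.*

*Proof.* The map $\Phi v=\int_0^te^{-(t-\xi)F}Bv(\xi)\,\mathrm d\xi$ is bounded from $L^2(0,t;U)$ to $H_{-\gamma/2}$, since $\xi^{-\gamma/2}$ is square integrable. We have $W_t=\Phi\Phi^*$.

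Let $v$ be smooth with compact support. Let $y'+Fy=Bv$ with $y(0)=0$, and put $u=v-Ky$. By (13),

$$\frac{\mathrm d}{\mathrm d\xi}\langle\Pi y,y\rangle=\|v\|^2-\|u\|^2-\|Cy\|^2.$$

Further, $y'+(A+GC)y=Bu+GCy$. By (A2) and (A3), the norms of $e^{-\xi(A+GC)}$ and $e^{-\xi(A+GC)}B$ are integrable on $(0,\infty)$. Young's inequality gives $\|y\|_{L^2}\lesssim\|u\|_{L^2}+\|Cy\|_{L^2}$. Consequently

$$\|v\|_{L^2}^2\lesssim\|u\|_{L^2}^2+\|Cy\|_{L^2}^2=\langle(I-\Phi^*\Pi\Phi)v,v\rangle.$$

By (11) and density, this holds for all $v$. Thus $I-\Pi W_t$ has on $V_{\gamma/2}$ the uniformly bounded inverse

$$I+\Pi\Phi(I-\Phi^*\Pi\Phi)^{-1}\Phi^*.$$

Let $0\le\theta\le\gamma$. By (12) and (11), $S=\Pi W_t$ maps $V_\theta$ through $H_{\theta-\gamma}$ into $V_{\theta'}$ for every $\theta'<\theta+1-\gamma$. Hence $S$ is bounded on $V_\beta$, and a fixed power $S^j$ maps $V_{\gamma/2}$ to $V_\beta$. The assertion follows from

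$$(I-S)^{-1}=I+S+\dots+S^{j-1}+S^j(I-S)^{-1}.\qquad\square$$

We write $E_{m,n}=\prod_{m<j\le n}R(\tau_jF)$ for the discrete propagator.

**Lemma 3.5.** *For all $m\le n$ we have $\|F^{-\delta}E_{m,n}\|\lesssim1$. If $m=0$ or $n=N$, then*

$$\big\|F^{-\mu-\delta}\big(E_{m,n}-e^{-(t_n-t_m)F}\big)\big\|\lesssim\tau^r.$$

*Proof.* We use the Dunford integral along the boundary of a set $\{|\arg z|<\phi,\ |z|>c\}$, $\phi<\pi/2$, which contains the spectrum of $F$. The first bound follows from $|R|\le1$.

For the second bound it suffices to prove, with $t=t_n-t_m$ and $x=|z|$, that

$$d:=\Big|\prod_{m<j\le n}R(\tau_jz)-e^{-tz}\Big|\lesssim\tau^rx^\mu.$$

Condition (G) is symmetric under time reversal, so let $m=0$. All steps in the product are then at most $h=\tau t^{1-1/\kappa}$.

If $hx\le1$, a telescoping sum and (6) give

$$d\lesssim(hx)^r\,tx\,e^{-ctx}=\tau^rx^\mu(tx)^{r+1-\mu}e^{-ctx}\lesssim\tau^rx^\mu.$$

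If $hx>1$, define $t_*<t$ by $\tau t_*^{1-1/\kappa}x=1$. Then $\tau^rx^\mu=(t_*x)^{\mu-r}$. For $t_*x<2$ the bound $d\le2$ is sufficient.

For $t_*x\ge2$, let $t_j$ be the first node beyond $t_*$. By (G) we have $\tau_j\le t_j/(t_*x)\le t_j/2$, so $t_{j-1}\ge t_*/2$. All steps with $i<j$ satisfy $\tau_ix\le1$. Hence (6) gives $d\lesssim e^{-ct_*x}\lesssim(t_*x)^{\mu-r}$. □

Next we treat the desired state. Extend $y_d$ to a compactly supported $C^{r+1}$ function on $\mathbb R$ with comparable norm, and set

$$x^\circ(t)=\int_0^\infty e^{-\xi F}Wf(t-\xi)\,\mathrm d\xi,\qquad q^\circ(t)=-\int_0^\infty e^{-\xi L}f(t+\xi)\,\mathrm d\xi.$$

These are particular solutions of the decoupled system

$$x'+Fx=Wf,\qquad q'-Lq=f.\tag{14}$$

Since $Wf$ has values in $H_{-\gamma}$, we have

$$\|x^\circ\|_{C^{r+1}(H_{\mu+\delta})}+\|q^\circ\|_{C^{r+1}(V_\beta)}\lesssim\|y_d\|_{C^{r+1}}\qquad(\beta<1).$$

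By (14), $q^\circ$ is also continuous with values in $V_1$. The discrete counterpart of (14) is

$$\begin{aligned}X_n&=\mathbb 1x_{n-1}+\tau_n\mathcal A\dot X_n,&x_n&=x_{n-1}+\tau_nb^T\dot X_n,&\dot X_n&=W\ell_n(f)-FX_n,\\ Q_n&=\mathbb 1q_n-\tau_n\mathcal A^\sharp\dot Q_n,&q_{n-1}&=q_n-\tau_nb^T\dot Q_n,&\dot Q_n&=\ell_n(f)+LQ_n.\end{aligned}\tag{15}$$

**Lemma 3.6.** *Let $x_n^\circ,q_n^\circ$ solve (15) with $x_0^\circ=x^\circ(0)$ and $q_N^\circ=q^\circ(T)$. Then, for all $n$,*

$$\|x_n^\circ-x^\circ(t_n)\|_H+\|q_n^\circ-q^\circ(t_n)\|_{V_\gamma}\lesssim\tau^r\|y_d\|_{C^{r+1}}.$$

*Proof.* For a function $v$ consider the defects

$$\Delta_n=\ell_n(v)-\mathbb 1v(t_{n-1})-\tau_n\mathcal A\ell_n(v'),\qquad\rho_n=v(t_n)-v(t_{n-1})-\tau_nb^T\ell_n(v').$$

By (3) and (4), both vanish for polynomials of degree at most $r$. By Taylor's formula they are bounded by $c\tau_n^{r+1}\sup\|v^{(r+1)}\|$, in any Banach space.

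Take $v=x^\circ$. Linearity gives $\ell_n(v')=W\ell_n(f)-F\ell_n(v)$. Hence the error $e_n=x_n^\circ-x^\circ(t_n)$ satisfies

$$e_n=R(\tau_nF)e_{n-1}-\rho_n+\tau_nF\,b^T(I+\tau_n\mathcal AF)^{-1}\Delta_n.$$

The operator in front of $\Delta_n$ is uniformly bounded by the resolvent estimate for $F$. We measure the defects in $H_\delta$ and sum them with the first bound of Lemma 3.5. Since $\sum_n\tau_n^{r+1}\lesssim\tau^r$, this proves the estimate for $x^\circ$.

Now take $v=q^\circ$. The stage vector $\ell_n(v')$ lies in $\mathcal K$, so

$$\ell_n(v)=\mathbb 1v(t_n)-\tau_n\mathcal A^\sharp\ell_n(v')+\Delta_n-\mathbb 1\rho_n.$$

The same argument applies backwards in time, with the defects measured in $V_{\gamma+\delta}$. □

*Proof of Theorem 3.1.* We normalize the norm of the data to one.

*Step 1: the exact solution.* Let $E=e^{-TF}$. Consider the solutions

$$x(t)=x^\circ(t)+e^{-tF}a,\qquad q(t)=q^\circ(t)+e^{-(T-t)L}\zeta$$

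of (14), and put $(y,p)=\mathcal T(x,q)$. The conditions $y(0)=y_0$ and $p(T)=0$ are equivalent to

$$a=y_0-x^\circ(0)+Wq(0),\tag{16}$$

$$\Lambda\zeta=-(I-\Pi W)q^\circ(T)-\Pi x^\circ(T)-\Pi E\big(y_0-x^\circ(0)+Wq^\circ(0)\big),\tag{17}$$

where $\Lambda=I-\Pi(W-EWE^*)=I-\Pi W_T$.

By (11), (12) and Lemma 3.4, equation (17) has a solution with $\|\zeta\|_{V_\beta}\lesssim1$ for every $\beta<1$. Then (16) gives $\|a-y_0\|_{H_{\mu+\delta}}\lesssim1$. In particular,

$$(x,q)\in L^2(0,T;\mathcal X_1)\cap H^1(0,T;\mathcal X_0).$$

By Lemma 3.3, $(y,p)$ solves (2) and is therefore the optimal solution.

*Step 2: the discrete solution.* Let $E_\tau=E_{0,N}$. Consider the solutions

$$x_n=x_n^\circ+E_{0,n}a_\tau,\qquad q_n=q_n^\circ+E_{n,N}^*\zeta_\tau$$

of (15), with $a_\tau\in H$ and $\zeta_\tau\in V_{\gamma+\delta}$. Their stage values lie in $\mathcal X_1$.

The stage vectors and their derivatives lie in $\mathcal K$. Indeed, $\mathbb 1$ and $\ell_n(f)$ do, and $\mathcal K$ is invariant under $\mathcal A$ and $\mathcal A^\sharp$. By (5), both components therefore satisfy both forms of the stage equation. This property is preserved when we apply $\mathcal T$ to nodal values, stages and stage derivatives.

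By Lemma 3.3, the transformed values satisfy the recursions in (RK) and (OC RK). They are the discrete optimal solution as soon as the two boundary conditions hold. These conditions are (16) and (17) for $a_\tau$ and $\zeta_\tau$, with

$$E,\ x^\circ(T),\ q^\circ(0),\ q(0)\qquad\text{replaced by}\qquad E_\tau,\ x_N^\circ,\ q_0^\circ,\ q_0.$$

*Step 3: the boundary conditions.* Let $\Lambda_\tau$ be the discrete counterpart of $\Lambda$. Then

$$\Lambda_\tau-\Lambda=\Pi(E_\tau-E)WE_\tau^*+\Pi EW(E_\tau-E)^*.$$

By Lemma 3.5, (11) and (12), the factors of the two terms act along the chains

$$V_{\gamma+\delta}\to V_\gamma\to H\to H_{-\mu-\delta}\to V_{\gamma+\delta},$$

$$V_{\gamma+\delta}\to V_{\gamma-\mu}\to H_{-\mu}\to H_{-\mu}\to V_{\gamma+\delta}.$$

In each chain one map has norm $O(\tau^r)$ and the others are uniformly bounded. Hence $\|\Lambda_\tau-\Lambda\|\lesssim\tau^r$ on $V_{\gamma+\delta}$, and $\Lambda_\tau$ is uniformly invertible for small $\tau$.

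Up to sign, the two right hand sides of (17) differ by

$$\Pi\big(x_N^\circ-x^\circ(T)\big)+\Pi(E_\tau-E)\big(y_0-x^\circ(0)+Wq^\circ(0)\big)+\Pi E_\tau W\big(q_0^\circ-q^\circ(0)\big).$$

By Lemmas 3.5 and 3.6, this is $O(\tau^r)$ in $V_{\gamma+\delta}$. We conclude that

$$\|\zeta_\tau-\zeta\|_{V_{\gamma+\delta}}\lesssim\tau^r.$$

*Step 4: the errors at the nodes.* We have

$$q_n-q(t_n)=q_n^\circ-q^\circ(t_n)+E_{n,N}^*(\zeta_\tau-\zeta)+\big(E_{n,N}-e^{-(T-t_n)F}\big)^*\zeta.$$

Since $\zeta\in V_{\gamma+\mu+\delta}$, this is $O(\tau^r)$ in $V_\gamma$. Hence $a_\tau-a=W(q_0-q(0))$ is $O(\tau^r)$ in $H_\delta$.

We split $x_n-x(t_n)$ in the same way. Using $a-y_0\in H_{\mu+\delta}$ and $y=x-Wq$, we obtain

$$\big\|y_n-y(t_n)-\big(E_{0,n}-e^{-t_nF}\big)y_0\big\|_H\lesssim\tau^r.\tag{18}$$

For $y_0\in H$ the state error is thus $O(\tau^r)$ in $H_{-\mu-\delta}$. As $p=q+\Pi y$, the bound (11) gives $\|p_n-p(t_n)\|_{V_\gamma}\lesssim\tau^r$. This proves (7).

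By (18) and Lemma 3.5, the estimate (8) follows once $D((A+\omega)^\sigma)$ embeds in $H_{\mu+\delta}$. For large $\lambda>0$,

$$F(\lambda+F)^{-1}-A(\lambda+A)^{-1}=(\lambda+F)^{-1}BK\,\lambda(\lambda+A)^{-1}=O(\lambda^{\gamma-1}).$$

Hence $\|F(\lambda+F)^{-1}y_0\|\lesssim\lambda^{-\min\{\sigma,1-\gamma\}}\|(A+\omega)^\sigma y_0\|$. Balakrishnan's integral for $F^{\mu+\delta}y_0$ then converges absolutely, which gives the embedding.

Finally, repeat the argument on $[t_m,T]$ with $y_d=0$. The estimate of $q_m-q(t_m)$ uses only propagators which end at $T$, and Lemma 3.4 is uniform in the length of the interval. The state at $t_m$ is exact, so $p_m-p(t_m)=q_m-q(t_m)$. This proves (9). □

## 4 Order barriers for other schemes

### 4.1 State, adjoint state and control

Fix $0\le\gamma<1$. Our model problem is the orthogonal direct sum over $\lambda=1,2,\dots$ of the systems

$$A=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad B=\begin{pmatrix}1\\\lambda^\gamma\end{pmatrix},\qquad C=\begin{pmatrix}1&1\end{pmatrix},\qquad y_d=0.\tag{19}$$

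It satisfies (A1)–(A3), and its operator $A$ is self-adjoint.

Suppose that the method violates (S), and let $k$ be the least index with $M\mathcal A^k\mathbb 1\ne0$. By the Cayley–Hamilton theorem, $k\le s-1$.

**Theorem 4.1.** *Let the method violate (S). There are $c,\tau_0>0$ with the following property. For every grid with $N$ steps, all at most $\tau_0$, problem (19) has an initial value with $\|y_0\|=1$ and $Ay_0=y_0$ for which*

$$\max_n\big(\|y_n-y(t_n)\|+\|p_n-p(t_n)\|+\|u_n-u(t_n)\|\big)\ \ge\ cN^{-(k+2-\gamma)}\ \ge\ cN^{-(s+1-\gamma)}.$$

The proof needs one lemma on the tableau and one on the exact solution. Put $m=D^{-1}M\mathcal A^k\mathbb 1\ne0$.

**Lemma 4.2.** *There is $w_0>0$ such that at least one of the numbers $b^T(I+w_0\mathcal A)^{-1}m$ and $b^T(I+w_0\mathcal A^\sharp)^{-1}m$ is not zero.*

*Proof.* Otherwise $b^T\mathcal A^jm=b^T(\mathcal A^\sharp)^jm=0$ for all $j$. Then $m$ is $D$-orthogonal to $\mathcal K$ and to $\mathcal K^\sharp=\operatorname{span}\{(\mathcal A^\sharp)^j\mathbb 1:j\ge0\}$.

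For $j<k$ we have $\mathcal A^{j+1}\mathbb 1=(\mathbb 1b^T-\mathcal A^\sharp)\mathcal A^j\mathbb 1$. By induction, $\mathcal A^k\mathbb 1\in\mathcal K^\sharp$. Therefore

$$m=(\mathcal A+\mathcal A^\sharp-\mathbb 1b^T)\mathcal A^k\mathbb 1\in\mathcal K+\mathcal K^\sharp.$$

This gives $m^TDm=0$, which is impossible for positive weights. □

We take $y_0=(1,0)^T$ in a single block with large $\lambda$. Write $y=(y_{\rm s},y_{\rm f})$ and $p=(p_{\rm s},\lambda^{-\gamma}p_{\rm f})$ for the slow and fast components, and put $\varepsilon=\lambda^{\gamma-1}$. With $u=-p_{\rm s}-p_{\rm f}$ and $v=y_{\rm s}+y_{\rm f}$, system (2) becomes

$$y_{\rm s}'=u-y_{\rm s},\qquad p_{\rm s}'=p_{\rm s}-v,\qquad y_{\rm f}'=\lambda(\varepsilon u-y_{\rm f}),\qquad p_{\rm f}'=\lambda(p_{\rm f}-\varepsilon v).\tag{20}$$

We abbreviate this as $z'=\mathcal Gz$ with $z=(y_{\rm s},p_{\rm s},y_{\rm f},p_{\rm f})$.

**Lemma 4.3.** *As $\lambda\to\infty$, the matrix $\mathcal G$ has a two-dimensional invariant subspace $\Sigma$ on which it is uniformly bounded and on which*

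$$y_{\rm f}=O(\varepsilon|z|),\qquad p_{\rm f}=\varepsilon\big(y_{\rm s}+o(|z|)\big).$$

*On $[T/4,3T/4]$ the optimal solution differs by $O(e^{-c\lambda})$ from a solution $\hat z$ of (20) with values in $\Sigma$. Each fixed derivative of $\hat y_{\rm s}$ and of $\hat p_{\rm s}$ is bounded, and bounded away from zero, on this interval.*

*Proof.* We have $\mathcal G/\lambda\to\operatorname{diag}(0,0,-1,1)$. Thus $\mathcal G$ has eigenvalues $\lambda(\mp1+o(1))$ whose eigenvectors tend to the last two unit vectors. The complementary invariant subspace $\Sigma$ tends to the slow coordinate plane.

The first two equations of (20) show that $\mathcal G|_\Sigma$ converges to the matrix of the system

$$y_{\rm s}'=-y_{\rm s}-p_{\rm s},\qquad p_{\rm s}'=p_{\rm s}-y_{\rm s}.$$

Regard the components as linear forms on $\Sigma$. The last two equations then read

$$y_{\rm f}\circ(I+\mathcal G/\lambda)=\varepsilon u,\qquad p_{\rm f}\circ(I-\mathcal G/\lambda)=\varepsilon v.$$

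Since $\mathcal G/\lambda\to0$ on $\Sigma$, the two stated formulas follow.

Normalize the decaying fast mode at $0$ and the growing one at $T$. The boundary conditions give a linear system for the four coefficients of the solution, and this system tends to an invertible one. So the fast modes are $O(e^{-c\lambda})$ on $[T/4,3T/4]$. The remaining part $\hat z$ converges, with all derivatives, to

$$p_{\rm s}=c_0\sinh\xi,\qquad y_{\rm s}=c_0(\sinh\xi+\sqrt2\cosh\xi),\qquad\xi=\sqrt2\,(T-t),$$

with $c_0>0$. No derivative of these two functions vanishes for $t<T$. □

*Proof of Theorem 4.1.* Let $h=\tau_n$ be the longest step contained in $[T/4,3T/4]$. For $\tau_0\le T/8$ we have $h\ge T/(4N)$. Choose $\lambda=\lceil w_0/h\rceil$ with $w_0$ from Lemma 4.2. As $h\to0$, we have $w=\lambda h\to w_0$, and $\varepsilon h^{k+1}$ is comparable to $h^{k+2-\gamma}$.

Suppose the theorem is false. Then there is a sequence of grids with $h\to0$ along which the nodal errors of all four components of $z$ are $o(\varepsilon h^{k+1})$. For the component $p_{\rm f}$ we use here that $p_{\rm f}=-u-p_{\rm s}$.

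We compare the discrete solution with one step of $(\mathcal A,b)$, applied to all components of (20) and started at $\hat z(t_{n-1})$. The stages of this step are

$$\hat Z=\sum_{j\ge0}h^j\mathcal A^j\mathbb 1\,\hat z^{(j)}(t_{n-1}).$$

Its result $\hat z^+$ satisfies

$$\hat z(t_n)-\hat z^+=c_rh^{r+1}\hat z^{(r+1)}(t_{n-1})+O(h^{r+2})\in\Sigma,\qquad c_r\ne0.\tag{21}$$

The comparison step satisfies the adjoint stage equation of (OC RK) up to the defect $\Delta=hD^{-1}M\dot{\hat P}$. By the choice of $k$ and Lemma 4.3,

$$\Delta_{\rm s}=h^{k+1}\big(\hat p_{\rm s}^{(k+1)}(t_{n-1})\,m+o(1)\big),\qquad\Delta_{\rm f}=\varepsilon h^{k+1}\big(\hat y_{\rm s}^{(k+1)}(t_{n-1})\,m+o(1)\big).\tag{22}$$

A tilde denotes the discrete solution minus the comparison step. The superscripts $-$ and $+$ refer to $t_{n-1}$ and $t_n$. With $\tilde U=-\tilde P_{\rm s}-\tilde P_{\rm f}$ and $\tilde V=\tilde Y_{\rm s}+\tilde Y_{\rm f}$, we have

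$$\begin{aligned}\tilde Y_{\rm s}&=\mathbb 1\tilde y_{\rm s}^-+h\mathcal A(\tilde U-\tilde Y_{\rm s}),&(I+w\mathcal A)\tilde Y_{\rm f}&=\mathbb 1\tilde y_{\rm f}^-+w\varepsilon\mathcal A\tilde U,\\ \tilde P_{\rm s}&=\mathbb 1\tilde p_{\rm s}^+-h\mathcal A^\sharp(\tilde P_{\rm s}-\tilde V)-\Delta_{\rm s},&(I+w\mathcal A^\sharp)\tilde P_{\rm f}&=\mathbb 1\tilde p_{\rm f}^++w\varepsilon\mathcal A^\sharp\tilde V-\Delta_{\rm f}.\end{aligned}\tag{23}$$

This system is uniformly invertible because $h,\varepsilon\to0$. Thus all stage differences are $O(h^{r+1}+h^{k+1})$, and

$$\tilde y_{\rm s}^+-\tilde y_{\rm s}^-=hb^T(\tilde U-\tilde Y_{\rm s})=O(h^{r+2}+h^{k+2}).$$

By (21), the left hand side equals $c_rh^{r+1}\big(\hat y_{\rm s}^{(r+1)}(t_{n-1})+o(1)\big)+o(h^{k+1})$. By Lemma 4.3 this forces $r\ge k+1$.

Now (21) and Lemma 4.3 show that the slow nodal differences are $o(h^{k+1})$ and the fast ones are $o(\varepsilon h^{k+1})$. Inserting this in (23) gives

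$$\tilde U=\Delta_{\rm s}+o(h^{k+1}),\qquad\tilde V=o(h^{k+1}).$$

The updates of the fast components are

$$\tilde y_{\rm f}^+=R(w)\tilde y_{\rm f}^-+w\varepsilon\,b^T(I+w\mathcal A)^{-1}\tilde U,$$

$$\tilde p_{\rm f}^-=R(w)\tilde p_{\rm f}^++w\,b^T(I+w\mathcal A^\sharp)^{-1}(\Delta_{\rm f}+\varepsilon\tilde V).$$

We divide both equations by $\varepsilon h^{k+1}$ and use (22). In the limit, both numbers in Lemma 4.2 vanish. This is a contradiction. □

**Remark 4.4.** The Radau IIA methods have classical order $2s-1$. By Theorem 4.1 they cannot attain it for (19) if $s\ge3$, or if $s=2$ and $\gamma>0$.

The proof uses the eigenvalue assumption on $\mathcal A$ only to invert $I+w\mathcal A$ for $w>0$. It therefore applies, block by block, to the fourth order Lobatto IIIA–IIIB pair mentioned in [1, Remark 2.3]. For this pair $k=1$, so its order is at most $3-\gamma$.

### 4.2 Feedback

For the feedback operators the gap is wider, and it already occurs for distributed control of the heat equation.

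**Theorem 4.5.** *Let $A$ be the negative Dirichlet Laplacian in a bounded smooth domain, and let $B=C=I$. Suppose that $|R(\infty)|\ne1$, as for every L-stable method. Then there are $c,\tau_0>0$ such that*

$$\max_n\|\mathcal P_n-\mathcal P(t_n)\|\ge c/N$$

*for every grid with $N$ steps, all at most $\tau_0$.*

*Proof.* Since $\alpha(w)=O(1/w)$, we can choose $w_0>0$ with

$$2w_0\,\alpha(w_0)^TD\alpha(w_0)+R(w_0)^2\ne1.\tag{24}$$

Let $h=\tau_n$ be as in the previous proof. Suppose that the error is $o(h)$ along a sequence of grids with $h\to0$. By Weyl's law there are eigenvalues $\lambda$ of $A$ with $w=\lambda h\to w_0$. We restrict all operators to a corresponding eigenfunction.

The scalar Riccati equation $-\mathcal P'=1-2\lambda\mathcal P-\mathcal P^2$, $\mathcal P(T)=0$, shows that $\lambda\mathcal P(t)\to1/2$ uniformly for $t\le3T/4$. Hence $\lambda\mathcal P_{n-1}$ and $\lambda\mathcal P_n$ also tend to $1/2$.

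Dynamic programming with $y_{n-1}=1$ gives

$$\lambda\mathcal P_{n-1}=\min_U\big\{w(Y^TDY+U^TDU)+\lambda\mathcal P_n\,y_n^2\big\},$$

where $Y=\alpha(w)+O(h|U|)$ and $y_n=R(w)+O(h|U|)$. The minimizers are bounded, as comparison with $U=0$ shows. In the limit we obtain equality in (24), which is a contradiction. □

**Remark 4.6.** The feedback also separates the three schemes of [1]. For $y_d=0$ their state cost on one step is

$$\frac{\tau_n}2\left(\Big\|\frac{y_n+y_{n-1}}2\Big\|^2+\vartheta\,\|y_n-y_{n-1}\|^2\right).$$

Here $\vartheta=1/4$ for (CN1), $\vartheta=1/12$ for the Galerkin scheme (OC G1), and $\vartheta=0$ for (CN2).

In the setting of Theorem 4.5, fix the grid and let $y_0$ be a normalized eigenfunction with $\lambda\to\infty$. The discrete optimal controls stay bounded, so $y_n-(-1)^ny_0\to0$. The discrete minimal cost tends to $2\vartheta T$, while the exact one tends to zero. Thus $\|\mathcal P_0-\mathcal P(0)\|\ge4\vartheta T$ on every grid. Among the three schemes, only (CN2) approximates the feedback in the operator norm, and by (9) it does so with second order on graded grids.

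## 5 Conclusion

For unconstrained linear-quadratic tracking problems under (A1)–(A3), the $s$-stage Gauss scheme has order $2s$ at the nodes of a suitably graded grid. This includes Dirichlet boundary control. The desired state must be smooth in time, but no compatibility condition is needed.

Within the Runge–Kutta methods of Section 2.1, an order above $s+1-\gamma$ for state, adjoint state and control throughout this class of problems is possible only under condition (S). For parabolic problems, this gives a precise sense in which symplectic methods are superior, as asked in [6].

The barrier of Theorem 4.1 is proved for the model problem (19), and we have not shown that it is attained. Control constraints, terminal costs, nonlinearities and time dependent operators are not covered.
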